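# An integral test for the uniform in bandwidth law of the iterated logarithm for kernel regression estimators at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dony and Einmahl proved that kernel regression type estimators at a fixed point converge at the rate $\sqrt{\log\log n/(nh^d)}$, uniformly in $h\ge a_n$, for one choice of $a_n$ under a $p$-th moment condition and for another under an exponential moment condition. We replace both cases by one integral test. It is necessary and sufficient on a scale of moment conditions running from square integrability to exponential integrability. The same test decides when the limit superior always takes its Gaussian value, which we compute. We also give a criterion for individual distributions.

*Keywords and phrases:* kernel estimation, uniform in bandwidth, law of the iterated logarithm, integral test, empirical processes.

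## 1. Introduction

Consider i.i.d. random vectors $(X,Y),(X_1,Y_1),\dots$ in $\mathbb R^d\times\mathbb R$, where $X$ has a density $f_X$, and fix $t\in\mathbb R^d$. Given a kernel $K$, a bandwidth $h>0$ and a function $\varphi$ from a class $\mathcal F$, put
$$\hat\varphi_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}h\Big).$$
For $\varphi\equiv1$ this is the density estimator $\hat f_{n,h}(t)$. The ratio $\hat m_{n,h,\varphi}(t)=\hat\varphi_{n,h}(t)/\hat f_{n,h}(t)$ is the Nadaraya–Watson estimator of $m_\varphi(t)=\mathbb E[\varphi(Y)|X=t]$. We write $\ell(x)=\log\log(x\vee e^e)$ and $\ell_n=\ell(n)$.

Along a single deterministic bandwidth sequence these estimators satisfy a law of the iterated logarithm (LIL). See Hall [9] and Deheuvels and Mason [4] for densities, and Einmahl and Mason [6, 7] for regression. Arcones [1] gave necessary and sufficient conditions, including tail conditions, for the LIL for certain triangular arrays of empirical processes.

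Data-driven bandwidths call for statements that are uniform in $h$. For suprema over compact sets of points, such bounds are due to Einmahl and Mason [8], and exact constants to Varron and Van Keilegom [13]. At a fixed point the relevant quantity is
$$\mathcal L=\limsup_{n\to\infty}\sup_{a_n\le h\le b_n}\sup_{\varphi\in\mathcal F}\frac{\sqrt{nh^d}\,|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)|}{\sqrt{\ell_n}}.\tag{1.1}$$
Let $F$ be an envelope of $\mathcal F$ and $J$ a neighborhood of $t$. Dony and Einmahl [5, Proposition 2.1] proved that $\mathcal L<\infty$ a.s., with $b_n$ constant, in the two cases
$$\sup_{x\in J}\mathbb E[F^p(Y)|X=x]<\infty\quad(p>2),\qquad na_n^d=c(\log n)^{2/(p-2)},\tag{1.2}$$
$$\sup_{x\in J}\mathbb E[e^{sF(Y)}|X=x]<\infty\quad(s>0),\qquad na_n^d=c\log\log n.\tag{1.3}$$
To our knowledge this is still the best result for unbounded classes. Explicit constants are known for indicators of intervals. Csáki [3] found constants of the form $\sqrt{2(1+\gamma)}$ for the normalized empirical distribution function. Varron [12] proved a functional upper bound, uniform in $h$, for the local uniform empirical process, with the Strassen ball enlarged by the factor $\sqrt2$.

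Our purpose is to determine which sequences $a_n$ a given moment condition allows, and to evaluate $\mathcal L$. The answer is an integral test. It shows that the range in (1.2) can be enlarged, and by how much. It also covers the moment conditions between (1.2) and (1.3), as well as responses with no moment of order greater than two.

## 2. Main result

Let $|\cdot|$ be the maximum norm. Fix $b_0>0$, put $J=t+[-b_0/2,b_0/2]^d$, and assume throughout that $f_X$ is bounded on $J$.

A class of functions is *pointwise measurable* if each member is the pointwise limit of a sequence from a fixed countable subclass. A class with envelope $G$ is of *VC type* if, for some constant $A$, it can be covered by $(A/\epsilon)^A$ balls of $L_2(Q)$-radius $\epsilon\|G\|_{L_2(Q)}$, for all $0<\epsilon<1$ and all probability measures $Q$ with $0<Q(G^2)<\infty$. The conditions on $\mathcal F$ and $K$ are those of [5]. We spell out the measurability on subintervals, which is also used there.

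**(F)** $\mathcal F$ is pointwise measurable and of VC type, with measurable envelope $F$.

**(K)** $K$ is measurable, vanishes outside $[-1/2,1/2]^d$, and satisfies $\int K=1$ and $\kappa=\|K\|_\infty<\infty$. The class $\{K((t-\cdot)/h):h>0\}$ is of VC type, and it is pointwise measurable when $h$ is restricted to any compact interval.

The bandwidths are subject to the following condition, which need only hold for large $n$.

**(B)** $0<a_n\le b_n\le b_0$, $a_n\downarrow0$, and $na_n^d$ is nondecreasing. Either $b_n\downarrow0$ or $b_n\equiv b_0$.

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(y)/y$ nonincreasing. Every nonnegative concave function qualifies, including $\psi=0$. The moment condition is

**(F.ψ)** $\ \sup_{x\in J}\mathbb E\big[F^2(Y)e^{\psi(F(Y))}\,\big|\,X=x\big]<\infty.$

Put $c_n=\sqrt{na_n^d\ell_n}$ and define
$$I(M)=\sum_{n\ge2}\frac{\log(a_{n-1}/a_n)}{\ell_n}\,e^{-\psi(Mc_n)},\qquad M^*=\inf\{M>0:I(M)<\infty\}\in[0,\infty].\tag{2.1}$$

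Three further conditions are used only to evaluate $\mathcal L$. The second follows from (F.ψ) if $\psi$ is unbounded.

**(C.i)** The functions $x\mapsto f_X(x)\mathbb E[\varphi^2(Y)|X=x]$, $\varphi\in\mathcal F$, are equicontinuous at $t$.

**(C.ii)** $\lim_{T\to\infty}\limsup_{x\to t}\mathbb E[F^2(Y)1\{F(Y)>T\}|X=x]=0$.

**(C.iii)** The limit $\gamma=\lim_n\ell_n^{-1}\log\log(eb_n/a_n)$ exists.

By (B), $0\le\gamma\le1$. Set
$$\sigma^2=f_X(t)\sup_{\varphi\in\mathcal F}\mathbb E[\varphi^2(Y)|X=t]\int K^2 .$$
Let $\sigma_*=0$ if $b_n\downarrow0$. If $b_n\equiv b_0$, let
$$\sigma_*^2=\sup_{0<h\le b_0}\sup_{\varphi\in\mathcal F}h^{-d}\operatorname{Var}\Big(\varphi(Y)K\Big(\frac{t-X}h\Big)\Big).$$

**Theorem 2.1 (Integral test).** *Assume (K) and (B).*

*(a) If $M^*<\infty$, then (F) and (F.ψ) imply $\mathcal L<\infty$ a.s.*

*(b) If $M^*=0$, then (F), (F.ψ) and (C) imply*
$$\mathcal L=\sqrt{2(1+\gamma)}\,\sigma\ \vee\ \sqrt2\,\sigma_*\quad\text{a.s.}\tag{2.2}$$

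*(c) There is a constant $\kappa_1>0$, depending only on $K$, with the following property. For $\varphi(y)=y$, $\mathcal F=\{\varphi\}$ and $F=|\varphi|$, there are distributions with a joint density which satisfy (F.ψ), (C.i) and (C.ii), have $\sigma\vee\sigma_*$ arbitrarily small, and for which*
$$\limsup_{n\to\infty}\sqrt{na_n^d/\ell_n}\;|\hat\varphi_{n,a_n}(t)-\mathbb E\hat\varphi_{n,a_n}(t)|\ge\kappa_1M^*\quad\text{a.s.}$$

Thus $\mathcal L$ is finite throughout the moment class **if and only if** $I(M)<\infty$ for some $M$. Under (C), formula (2.2) holds throughout the class **if and only if** $I(M)<\infty$ for all $M$. Since (c) uses only $h=a_n$, uniformity in the bandwidth requires no extra moments. We do not evaluate $\mathcal L$ in the boundary case $0<M^*<\infty$.

Part (a) contains Proposition 2.1 of [5]. For (1.3), take $\psi(y)=sy/2$. For (1.2), take $\psi(y)=(p-2)\log(1+y)$. The terms of $I(M)$ are then of order $(n\log n)^{-1}\ell_n^{-p/2}$, so $M^*=0$. Hence, under (1.2) and (C), the limit superior in [5] equals $2\sigma\vee\sqrt2\sigma_*$. With an indicator kernel and $\gamma=1$, part (b) also shows that the factor $\sqrt2$ in [12] cannot be removed, a question raised there.

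Parts (a) and (b) will follow from a result about a single distribution. Put $V=(2|X-t|)^d$ and
$$\Pi(D)=\sum_{n\ge1}\mathbb P\big\{X\in J,\ F^2(Y)>D^2n(V\vee a_n^d)\ell_n\big\},\qquad
\rho=\inf_{M>0}\limsup_{n\to\infty}\frac{M\log\log(1/a_n)}{\psi(Mc_n)+\log\ell_n}.$$

**Theorem 2.2 (Criterion for a given distribution).** *Assume (F), (K), (B) and (F.ψ).*

*(a) If $\rho<\infty$ and $\Pi(D)<\infty$ for some $D>0$, then $\mathcal L<\infty$ a.s.*

*(b) If $\rho=0$, $\Pi(D)<\infty$ for all $D>0$, and (C) holds, then (2.2) holds.*

*(c) Suppose that $b_n\equiv b_0$, $F=\sup_{\varphi\in\mathcal F}|\varphi|$, and $|K|$ is bounded away from zero near the origin. If $\Pi(D)=\infty$ for all $D>0$, then $\mathcal L=\infty$ a.s.*

The condition on $\rho$ is much weaker than the test. For example, $\rho=0$ under any conditional moment of order $p>2$ as soon as $na_n^d\ge(\log n)^\delta$ for some $\delta>0$.

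We next make the test explicit in four cases.

**Corollary 2.1 (Sharp bandwidth ranges).**

*(i) Moments of order $p>2$. Let $\psi(y)=(p-2)\log(1+y)$ and*
$$na_n^d=\frac{(\log n)^{2/(p-2)}(\log\log\log n)^\nu}{\log\log n}.$$
*Then $M^*=0$ if $\nu>2/(p-2)$, and $M^*=\infty$ otherwise.*

*(ii) Weibull type moments. Let $\psi(y)=sy^\alpha$ with $s>0$ and $0<\alpha\le1$. Then*
$$M^*=s^{-1/\alpha}\Big(\liminf_{n\to\infty} na_n^d/\ell_n^{2/\alpha-1}\Big)^{-1/2}.$$

*(iii) Logarithmic moments. Let $\psi(y)=\log\log(e+y)+\nu\log\log\log(e^e+y)$ with $\nu\ge0$, and let $a_n^d=n^{-\alpha}$ with $0<\alpha<1$. Then $M^*=0$ if $\nu>0$, and $M^*=\infty$ if $\nu=0$.*

*(iv) Second moments. Let $\psi=0$ and $a_n=\exp(-\ell_n^\nu)$ with $\nu>0$. Then $M^*=0$ if $\nu<1$, and $M^*=\infty$ otherwise.*

For additive noise, Theorem 2.2 gives the exact moment condition.

**Corollary 2.2 (Additive noise).** *Let $Y=m(X)+\xi$, where $\xi$ is independent of $X$ and $\mathbb E\xi^2<\infty$, and let $m$ and $1/f_X$ be bounded on $J$. Let $\mathcal F$ consist of the identity, let $b_n\equiv b_0$, and let $K$ be as in Theorem 2.2(c). Then $\mathcal L<\infty$ a.s. if and only if $\mathbb EH(|\xi|)<\infty$, where*

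*(i) $H(y)=y^2\log(e+y)/\ell(y)$ if $a_n^d=n^{-\alpha}$, $0<\alpha<1$;*

*(ii) $H(y)=y^p/(\log(e+y))^{p/2}$ if $a_n$ is as in (1.2).*

*If this moment is finite and $m$ and $f_X$ are continuous at $t$, then $\mathcal L=2\sigma\vee\sqrt2\sigma_*$ a.s.*

The moment in (i) is the one in Wichura's LIL for sums with two indices [14].

Finally, write $\widehat{\mathbb E}\hat m_{n,h,\varphi}(t)=\mathbb E\hat\varphi_{n,h}(t)/\mathbb E\hat f_{n,h}(t)$.

**Corollary 2.3 (Nadaraya–Watson estimators).** *Assume the conditions of Theorem 2.1(b) with $b_n\downarrow0$. Let $f_X$ be continuous and positive at $t$, and let $\{m_\varphi:\varphi\in\mathcal F\}$ be equicontinuous at $t$. Then, almost surely,*
$$\limsup_{n\to\infty}\sup_{a_n\le h\le b_n}\sup_{\varphi\in\mathcal F}\frac{nh^d\,|\hat m_{n,h,\varphi}(t)-\widehat{\mathbb E}\hat m_{n,h,\varphi}(t)|^2}{\ell_n}
=\frac{2(1+\gamma)\int K^2}{f_X(t)}\sup_{\varphi\in\mathcal F}\operatorname{Var}(\varphi(Y)|X=t).$$

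The proofs use the blocking in $(n,h)$ and the moment bound of [5], together with truncation at several levels, as in classical proofs of the LIL (see [10, Chapter 8]). The key step is to tie one truncation level to the time at which a bandwidth first enters the range. For a fixed bandwidth, the contribution of larger responses is then summed over all later sample sizes *before* the moment condition is applied. Each bandwidth scale is therefore counted only once, which explains the weights $\log(a_{n-1}/a_n)$ in (2.1). Section 3 collects the inequalities we need, and Section 4 contains the proofs.

## 3. Moment and exponential inequalities

Let $Z,Z_1,Z_2,\dots$ be i.i.d. and put $S_n(g)=\sum_{i\le n}(g(Z_i)-\mathbb Eg(Z))$. For a pointwise measurable class $\mathcal C$ with envelope $G$ and a real number $N\ge1$, set
$$S_N^*(\mathcal C)=\max_{n\le N}\sup_{g\in\mathcal C}|S_n(g)|,\qquad E_N(\mathcal C)=\mathbb E\sup_{g\in\mathcal C}|S_{\lfloor N\rfloor}(g)|.$$
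We write $\mathbb E[W;A]$ for $\mathbb E[W1_A]$.

**Fact 3.1** ([5, Theorems 3.1 and 3.2]). If $\mathcal C$ is of VC type and $A$ is measurable, then
$$E_N(\mathcal C1_A)\le C_0\sqrt{N\,\mathbb E[G^2(Z);Z\in A]},$$
where $C_0$ depends only on the VC type constant of $\mathcal C$.

No integrability outside $A$ is needed, since $\mathcal C1_A$ is itself of VC type with envelope $G1_A$. The next fact is Bousquet's bound on the moment generating function [2], combined with Doob's inequality.

**Fact 3.2.** Suppose that $|g|\le B$ and $\operatorname{Var}g(Z)\le s^2$ for all $g\in\mathcal C$. Put $v=Ns^2+4BE_N(\mathcal C)$. Then for $x>0$,
$$\mathbb P\{S_N^*(\mathcal C)>E_N(\mathcal C)+\sqrt{2vx}+Bx\}\le e^{-x}.$$

We also need two standard consequences of Yurinskii's martingale method [15]. We include the short proof.

**Lemma 3.1.** *Suppose that $G\le B$. Then for all $\lambda,x,m>0$,*
$$\mathbb P\{S_N^*(\mathcal C)>E_N(\mathcal C)+x\}\le\exp\big(-\lambda x+2N\lambda^2\,\mathbb E[G^2(Z)e^{2\lambda G(Z)}]\big),\tag{3.1}$$
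$$\mathbb P\{S_N^*(\mathcal C)>E_N(\mathcal C)+2mB\}\le e\,\big(N\,\mathbb EG^2(Z)/B^2\big)^m.\tag{3.2}$$

*Proof.* Let $\chi(x)=e^x-1-x$. Let $d_i$ be the martingale differences of $\sup_g|S_{\lfloor N\rfloor}(g)|$ with respect to $Z_1,Z_2,\dots$. Replacing $Z_i$ by an independent copy shows that $|d_i|\le G(Z_i)+\mathbb EG(Z)$. Since $\chi(x)\le\chi(|x|)$ and $\chi$ is convex,
$$\mathbb E[e^{\lambda d_i}|Z_1,\dots,Z_{i-1}]\le1+\mathbb E\chi(2\lambda G(Z)).$$
Apply Doob's inequality to the submartingale $\exp(\lambda\sup_g|S_n(g)|)$. It bounds the probability in (3.1) by $\exp(-\lambda x+N\mathbb E\chi(2\lambda G(Z)))$. Now (3.1) follows from $\chi(x)\le x^2e^x/2$ for $x\ge0$.

For (3.2) we may assume $0<w:=N\mathbb EG^2(Z)/B^2<1$. Use $\chi(2\lambda G)\le(G/B)^2e^{2\lambda B}$ and choose $\lambda$ so that $e^{2\lambda B}=1/w$. ∎

The last fact follows from Kolmogorov's exponential bounds [11, Theorem 5.2.2].

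**Fact 3.3.** Let $W_k$ have variance one and be a sum of independent centered variables bounded by $\epsilon_k$. If $x_k\to\infty$ and $\epsilon_kx_k\to0$, then $\log\mathbb P\{W_k>x_k\}\sim-x_k^2/2$.

## 4. Proofs of the theorems and their corollaries

Take $Z=(X,Y)$ and $g_{\varphi,h}(x,y)=\varphi(y)K((t-x)/h)$. The ratio in (1.1) is then $|S_n(g_{\varphi,h})|/\sqrt{nh^d\ell_n}$. The functions $g_{\varphi,h}$ form a VC type class with envelope $\kappa F$; see [5, (3.6)].

We abbreviate $F(Y)$ to $F$ and put $v_n=a_n^d$. Note that $g_{\varphi,h}(Z)=0$ unless $V\le h^d$. By (F.ψ) there is a constant $\mu$ such that
$$\mathbb E[F^2e^{\psi(F)};V\le u]\le\mu u,\qquad0<u\le b_0^d.\tag{4.1}$$
For a parameter $1<q\le2$ and $j\ge0$, define
$$u_j=b_0^dq^{-j},\qquad N_j=\min\{n:v_n\le u_j\}.$$

### 4.1. The upper bound

Let $\bar\gamma\le1$ be the limit superior of the sequence in (C.iii). Put
$$\bar\sigma^2=\limsup_{h\to0}\sup_{\varphi\in\mathcal F}h^{-d}\,\mathbb Eg_{\varphi,h}^2(Z)\le\kappa^2\mu,\qquad\Gamma=\sqrt{2(1+\bar\gamma)}\,\bar\sigma\vee\sqrt2\,\sigma_*.$$

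**Proposition 4.1.** *Under the conditions of Theorem 2.2(a), $\mathcal L<\infty$ a.s. If $\rho=0$ and $\Pi(D)<\infty$ for all $D>0$, then $\mathcal L\le\Gamma$ a.s.*

*Proof.* Fix $\epsilon,\eta\in(0,1)$, $R>\rho$, and $D$ with $\Pi(D)<\infty$. Choose $M$ for which the limit superior in the definition of $\rho$ is less than $R$, and put $\beta=M/(2R)$. Since $\log\log(1/a_{N_j})\ge(1+o(1))\log j$, there is $j_1\ge2$ such that
$$\psi(Mc_{N_j})+\log\ell(N_j)\ge2\beta\log j,\qquad j\ge j_1.$$
Set $y_j=Mc_{N_j}$ if $j\ge j_1$ and $\ell(N_j)\le j^\beta$, and set $y_j=0$ otherwise. Then
$$\psi(y_j)\ge\beta\log j\ \ \text{ if }y_j>0,\qquad\quad e^{-\psi(y_j)}\ell(N_j)^{-1/2}\le j^{-\beta/2}\ \ \text{ for all }j\ge j_1.\tag{4.2}$$

Let $n_k=q^k$ and
$$r_{kj}=n_ku_j,\qquad c_{kj}=\sqrt{r_{kj}\ell(n_k)},\qquad\tau_{kj}=\epsilon c_{kj}/\ell(n_k).$$
Call $(k,j)$ *active* if there are an integer $n\in(n_{k-1},n_k]$ and an $h\in[a_n,b_n]$ with $u_{j+1}\le h^d\le u_j$. Only active pairs are considered below. They satisfy $n_k\ge N_j$, and hence $c_{kj}\ge c_{N_j}$. By (B), $v_n$ varies by at most a factor $q$ within a block. So for given $k$ there are at most $k^{\bar\gamma+o(1)}$ active pairs.

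Split $\{V\le u_j\}$ into four sets $A^1_{kj},\dots,A^4_{kj}$, according as
$$F\le\tau_{kj},\qquad\tau_{kj}<F\le y_j,\qquad\tau_{kj}\vee y_j<F\le Dc_{kj},\qquad F>\tau_{kj}\vee y_j\vee Dc_{kj}.$$
Let
$$\mathcal G^i_{kj}=\{g_{\varphi,h}1_{A^i_{kj}}:\varphi\in\mathcal F,\ u_{j+1}\le h^d\le u_j\},\qquad T^i_{kj}=S^*_{n_k}(\mathcal G^i_{kj}),\qquad E^i_{kj}=E_{n_k}(\mathcal G^i_{kj}).$$
Fact 3.1 and (4.1) give
$$E^i_{kj}\le C_0\kappa\sqrt{\mu r_{kj}}=o(c_{kj}).\tag{4.3}$$
Here and below, $o(\cdot)$ refers to $k\to\infty$ and is uniform in $j$. Put $\mathcal L_i=\limsup_k\max_jT^i_{kj}/c_{kj}$. For $n,h$ as in the definition of an active pair, we have $nh^d\ge r_{kj}/q^2$ and $\ell_n\sim\ell(n_k)$. Therefore
$$\mathcal L\le q(\mathcal L_1+\mathcal L_2+\mathcal L_3+\mathcal L_4).\tag{4.4}$$

*Step 1: small responses.* Choose $j_0$ so that $\mathbb Eg_{\varphi,h}^2(Z)\le(\bar\sigma^2+\eta)h^d$ for all $\varphi$ and all $h^d\le u_{j_0}$. For $j\ge j_0$, the variances in $\mathcal G^1_{kj}$ are at most $(\bar\sigma^2+\eta)u_j$.

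The finitely many $j<j_0$ matter only if $b_n\equiv b_0$. For these $j$ we have $\tau_{kj}\to\infty$, so the truncation changes the functions by $o(1)$ in $L_2$, uniformly. Their variances are thus at most $(\sigma_*^2+\eta)u_j$ for large $k$.

Apply Fact 3.2 with $B=\kappa\tau_{kj}$. Take $x=(1+\bar\gamma+\eta)\ell(n_k)$ if $j\ge j_0$, and $x=(1+\eta)\ell(n_k)$ if $j<j_0$. Then $BE^1_{kj}=o(r_{kj})$ and $Bx\le3\kappa\epsilon c_{kj}$. The probabilities $e^{-x}$ are summable over the active pairs. By the Borel–Cantelli lemma, almost surely,
$$\mathcal L_1\le\Gamma_\eta+3\kappa\epsilon,\qquad\text{where }\ \Gamma_\eta^2=2(1+\bar\gamma+\eta)(\bar\sigma^2+\eta)\vee2(1+\eta)(\sigma_*^2+\eta).$$

*Step 2: responses below $y_j$.* The set $A^2_{kj}$ is empty unless $\tau_{kj}<y_j$, so assume this inequality. Put $z=n_k/N_j\ge1$. We have $\ell(n_k)\le\ell(N_j)+\log z\le2\sqrt z\,\ell(N_j)$. Hence $\tau_{kj}<y_j$ gives
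$$z\le(M/\epsilon)^2\ell(n_k)\ell(N_j)\le2(M/\epsilon)^2\sqrt z\,j^{2\beta}.$$
So only $O(\log j)$ values of $k$ occur for a given $j$.

Since $\psi(y)/y$ is nonincreasing, (4.2) yields
$$\psi(y)\ge\frac{y\log j}{2Rc_{kj}}\quad(0<y\le y_j),\qquad\text{and in particular}\quad\psi(\tau_{kj})\ge\frac{\epsilon\log j}{2R\,\ell(n_k)}.\tag{4.5}$$
Set
$$\delta=24\kappa R+9\kappa\sqrt{\mu R/\epsilon},\qquad\lambda=\frac{3\log j}{\delta c_{kj}},\qquad G=\kappa F1_{A^2_{kj}}.$$
By (4.5), $2\lambda G\le\psi(F)/2$. Using (4.1), the bound $e^{-x}\le1/x$, and (4.5) again, we get
$$2n_k\lambda^2\,\mathbb E[G^2e^{2\lambda G}]\le2\lambda^2\kappa^2\mu r_{kj}e^{-\psi(\tau_{kj})/2}\le\frac{4\lambda^2\kappa^2\mu r_{kj}}{\psi(\tau_{kj})}\le\frac{72\kappa^2\mu R}{\epsilon\delta^2}\log j\le\log j.$$
Thus (3.1) gives $\mathbb P\{T^2_{kj}>E^2_{kj}+\delta c_{kj}\}\le j^{-2}$. As $\sum_jj^{-2}\log j<\infty$, almost surely only finitely many of these events occur. Hence $\mathcal L_2\le\delta$ a.s.

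*Step 3: responses between $y_j$ and $Dc_{kj}$.* Let $m=1+2/\beta$ and
$$w_{kj}=\frac{\mathbb E[F^2;A^3_{kj}]}{D^2u_j\,\ell(n_k)}.$$
By (3.2) with $B=\kappa Dc_{kj}$,
$$\mathbb P\{T^3_{kj}>E^3_{kj}+2m\kappa Dc_{kj}\}\le e\,w_{kj}^m.$$

Fix $j$ and $y>0$, and consider the active $k$ with $\tau_{kj}<y\le Dc_{kj}$. Let $k'$ be the least of them. Each such $k$ satisfies $\tau_{kj}<Dc_{k'j}$, and so $q^{k-k'}\le(D/\epsilon)^2\ell(n_k)^2$. Since also $n_k\ge N_j$,
$$\frac1{\ell(n_k)}\le\ell(N_j)^{-1/2}(D/\epsilon)^{1/2}q^{-(k-k')/4}.$$
The sum of $1/\ell(n_k)$ over these $k$ is therefore at most $C\ell(N_j)^{-1/2}$, with $C$ independent of $y$ and $j$. Fubini's theorem and (4.1) give
$$\sum_kw_{kj}\le\frac{C\,\mathbb E[F^2;V\le u_j,F>y_j]}{D^2u_j\,\ell(N_j)^{1/2}}\le\frac{C\mu}{D^2}\,e^{-\psi(y_j)}\ell(N_j)^{-1/2}.$$
This is finite for every $j$, and it is $O(j^{-\beta/2})$ by (4.2). Since $m\ge1$ and $m\beta/2>1$, we obtain $\sum_j\sum_kw_{kj}^m<\infty$. Hence $\mathcal L_3\le2m\kappa D$ a.s.

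*Step 4: large responses.* Let $\pi_n$ be the $n$-th term of $\Pi(D)$ and put $\bar n_k=\lfloor n_k\rfloor$. By (B), $\pi_n$ is nonincreasing, so $\sum_k\bar n_k\pi_{\bar n_k}<\infty$. Active pairs have $u_j\ge v_{\bar n_k}$, which gives $\mathbb P\{Z\in\bigcup_jA^4_{kj}\}\le\pi_{\bar n_k}$.

Almost surely, then, for large $k$ none of $Z_1,\dots,Z_{\bar n_k}$ lies in this union. Only the centering remains, and
$$T^4_{kj}\le\kappa n_k\,\mathbb E[F;A^4_{kj}]\le\frac{\kappa\mu r_{kj}}{Dc_{kj}}=o(c_{kj}).$$
Hence $\mathcal L_4=0$ a.s.

Insert the four bounds in (4.4), and let $\eta\downarrow0$ and $q\downarrow1$. This gives
$$\mathcal L\le\Gamma+\kappa\Big(3\epsilon+24R+9\sqrt{\mu R/\epsilon}+2(1+4R/M)D\Big)\quad\text{a.s.},$$
which proves the first assertion. The number $M$ depends on $R$, but not on $D$ or $\epsilon$. For the second assertion, let $D\downarrow0$, then $R\downarrow0$, and finally $\epsilon\downarrow0$. ∎

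### 4.2. Proof of Theorem 2.2

Part (a) is contained in Proposition 4.1.

*Part (b).* Put $\sigma_\varphi^2=f_X(t)\mathbb E[\varphi^2(Y)|X=t]\int K^2$. By (C.i), $h^{-d}\mathbb Eg_{\varphi,h}^2(Z)\to\sigma_\varphi^2$ as $h\to0$, uniformly in $\varphi$. So $\bar\sigma=\sigma$, and Proposition 4.1 gives the upper bound in (2.2). If $b_n\equiv b_0$, the Hartman–Wintner LIL for fixed $\varphi$ and $h$ gives $\mathcal L\ge\sqrt2\sigma_*$.

It remains to show that $\mathcal L\ge\sqrt{2(1+\gamma)}\sigma_\varphi$ a.s. for each $\varphi$ with $\sigma_\varphi>0$. We may assume $b_n\downarrow0$, because replacing $b_n\equiv b_0$ by $\sqrt{b_0a_n}$ leaves $\gamma$ unchanged.

First observe that $\rho=0$ implies
$$nv_n/\ell_n\to\infty.\tag{4.6}$$
Indeed, suppose $nv_n\le C^2\ell_n$ along a subsequence. Along it, $\log\log(1/a_n)\sim\ell_n$ and $\psi(Mc_n)\le\psi(1)(1+MC\ell_n)$. This forces $\rho\ge1/(C\psi(1))\in(0,\infty]$.

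Fix $0<\eta<\sigma_\varphi/3$. Write $\varphi=\varphi'+\varphi''$ with $\varphi'=\varphi1\{F\le T\}$. By (C.ii) we can choose $T$ so that the class $\{\varphi''\}$ has $\bar\sigma<\eta$. By Proposition 4.1, this class contributes at most $2\eta$ to the limit superior.

Take an integer $Q>1\vee12\kappa^2\mu/\eta^2$, and now let $n_k=Q^k$. Let $h_{ki}$, $0\le i<L_k$, be the bandwidths in $[a_{n_k},b_{n_k}]$ of the form $h_{ki}^d=Q^iv_{n_k}$. By (C.iii), $L_k=k^{\gamma+o(1)}$. Put $r_{ki}=n_kh_{ki}^d$ and
$$g_{ki}=g_{\varphi',h_{ki}}1\{V>h_{ki}^d/Q\},\qquad U_{ki}=S_{n_k}(g_{ki})-S_{n_{k-1}}(g_{ki}),\qquad\Delta_{ki}=S_{n_k}(g_{\varphi',h_{ki}})-U_{ki}.$$

The variable $\Delta_{ki}$ is a sum of independent centered terms bounded by $2\kappa T$. By (4.1), its variance is at most $2\kappa^2\mu r_{ki}/Q$. Bernstein's inequality and (4.6) give
$$\mathbb P\big\{|\Delta_{ki}|>\eta\sqrt{r_{ki}\ell(n_k)}\big\}=O(k^{-3}),\tag{4.7}$$
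uniformly in $i$. This is summable over $k$ and $i$.

By the Cauchy–Schwarz inequality, $\mathbb E|g_{\varphi,h}(Z)|=O(h^d)$. So $S_{n_k}(g_{\varphi,h_{ki}})$ has variance $(\sigma_\varphi^2+o(1))r_{ki}$. The triangle inequality in $L_2$ then shows that $\operatorname{Var}U_{ki}\ge(\sigma_\varphi-3\eta)^2r_{ki}$ for large $k$.

Let $W_{ki}=U_{ki}/\sqrt{\operatorname{Var}U_{ki}}$. By (4.6), its summands are $o(\ell(n_k)^{-1/2})$. For $i\ne i'$ the functions $g_{ki}$ and $g_{ki'}$ have disjoint supports, so $\operatorname{Cov}(W_{ki},W_{ki'})=O(b_{n_k}^d)\to0$.

Fix $\theta\in(\gamma,1+\gamma)$ and let $B_{ki}=\{W_{ki}>\sqrt{2\theta\ell(n_k)}\}$. Apply Fact 3.3 to $W_{ki}$ and to the standardized sum $W_{ki}+W_{ki'}$. Uniformly in $i\ne i'$,
$$\mathbb P(B_{ki})=k^{-\theta+o(1)},\qquad\mathbb P(B_{ki}\cap B_{ki'})\le k^{-2\theta+o(1)}.$$
By Bonferroni's inequality, for large $k$,
$$\mathbb P\Big(\bigcup_iB_{ki}\Big)\ge k^{\gamma-\theta+o(1)}-k^{2(\gamma-\theta)+o(1)}\ge\frac1k.$$
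These unions are independent for different $k$, so infinitely many of them occur a.s. Together with (4.7) and the bound for $\varphi''$, this gives $\mathcal L\ge\sqrt{2\theta}(\sigma_\varphi-3\eta)-3\eta$. Let $\eta\downarrow0$ and $\theta\uparrow1+\gamma$.

*Part (c).* Choose $\kappa_0>0$ and $0<\theta\le1/2$ such that $|K(z)|\ge\kappa_0$ whenever $(2|z|)^d\le\theta$. Since $\mathbb E[F^2;X\in J]<\infty$, the part of $\Pi(D)$ coming from $V>\theta b_0^d$ is finite. Write $V_n=(2|X_n-t|)^d$. By the Borel–Cantelli lemma, almost surely there are infinitely many $n$ with
$$V_n\le\theta b_0^d,\qquad F^2(Y_n)>D^2n(V_n\vee v_n)\ell_n.$$
For such $n$, take $h^d=(V_n\vee v_n)/\theta$. If $n$ is large, then $v_{n-1}\le2v_n\le h^d\le b_0^d$. So $h$ lies in the bandwidth range at both times $n-1$ and $n$. Moreover,
$$\sup_{\varphi\in\mathcal F}|S_n(g_{\varphi,h})-S_{n-1}(g_{\varphi,h})|\ge\kappa_0D\sqrt{\theta nh^d\ell_n}-\kappa\sqrt{\mu h^d}.$$
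Thus $2\mathcal L\ge\kappa_0D\sqrt\theta$ a.s., and $D$ is arbitrary. ∎

### 4.3. Proof of Theorem 2.1

Take $q=2$ and put
$$\omega_j(M)=e^{-\psi(Mc_{N_j})}/\ell(N_j).$$
This is nonincreasing in $j$. With $N(v)=\min\{n:v_n\le v\}$, we have
$$I(M)=\frac1d\int_0^{v_1}\frac{e^{-\psi(Mc_{N(v)})}}{\ell(N(v))}\,\frac{dv}v.$$
The first fraction under the integral is nondecreasing in $v$. Therefore
$$I(M)<\infty\iff\sum_j\omega_j(M)<\infty.\tag{4.8}$$

*Parts (a) and (b).* By Theorem 2.2 it suffices to show that $I(M)<\infty$ implies $\rho\le M$ and $\Pi(\sqrt2M)<\infty$.

By (4.8) and monotonicity, $\omega_j(M)\le1/j$ for large $j$. If $u_{j+1}<v_n\le u_j$, then $n\ge N_j$, and so $\psi(Mc_n)+\log\ell_n\ge\log j\sim\log\log(1/a_n)$. Hence
$$\limsup_{n\to\infty}\frac{\log\log(1/a_n)}{\psi(Mc_n)+\log\ell_n}\le1,\tag{4.9}$$
and $\rho\le M$.

Next suppose that the event in the $n$-th term of $\Pi(\sqrt2M)$ occurs. Choose $j$ with $u_{j+1}<V\vee v_n\le u_j$. Then $n\ge N_j$ and $F^2>M^2nu_j\ell_n$. In particular, $F>Mc_{N_j}$ and $n<F^2/(M^2u_j\ell(N_j))$. Counting these $n$ and using (4.1), we obtain
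$$\Pi(\sqrt2M)\le\sum_j\frac{\mathbb E[F^2;V\le u_j,F>Mc_{N_j}]}{M^2u_j\,\ell(N_j)}\le\frac\mu{M^2}\sum_j\omega_j(M)<\infty.$$

*Part (c).* Since $\int K=1$, there are $\kappa_0>0$ and $0<\theta\le1$ for which
$$B=\{z:|K(z)|\ge\kappa_0,\ \theta/2<(2|z|)^d\le\theta\}$$
has Lebesgue measure $|B|>0$. Fix $\zeta>0$ and let $X$ be uniform on $J$. If $M^*=0$, it suffices to take $Y$ uniform on $[-\zeta,\zeta]$ and independent of $X$. So assume $M^*>0$.

In what follows, $j$ runs through the sufficiently large multiples of 3. By (4.8) and monotonicity, $\sum_j\omega_j(M)=\infty$ for every $M<M^*$. We can therefore choose $M_j\uparrow M^*$ and $\zeta^2\ge\eta_j\downarrow0$, constant on sufficiently long consecutive blocks, such that
$$\sum_j\eta_jM_j^{-2}\omega_j(M_j)=\infty.\tag{4.10}$$
Put $z_j=M_jc_{N_j}$ and $p_j=\eta_jz_j^{-2}e^{-\psi(z_j)}$. Then $z_j\to\infty$, so we may assume $p_j\le1$.

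The shells $A_j=\{\theta u_j/8<V\le\theta u_j\}$ are disjoint. On $A_j$, let the conditional law of $Y$ given $X$ be uniform on $\{z_j/2\le|y|\le z_j\}$ with probability $p_j$, and uniform on $[-\zeta,\zeta]$ otherwise. Outside the shells, let it be uniform on $[-\zeta,\zeta]$.

On $A_j$, the first component contributes at most $\eta_j$ to $\mathbb E[Y^2e^{\psi(|Y|)}|X]$. Since $\eta_j\to0$, conditions (F.ψ), (C.i) and (C.ii) hold. Also $\sigma^2\vee\sigma_*^2\le2\kappa^2\zeta^2b_0^{-d}$, which is as small as we wish.

Let $N_j\le n<2N_j$. By (B), $nv_n\ge(N_j-1)v_{N_j-1}>N_ju_j/2$. Hence $u_j/4<v_n\le u_j$, and these ranges of $n$ are disjoint for different $j$. Also $c_n\le2c_{N_j}$. The events
$$\Omega_n=\{(t-X_n)/a_n\in B,\ |Y_n|\ge z_j/2\}$$
are independent, and the first condition places $X_n$ in the $j$-th shell. Therefore
$$\sum_{N_j\le n<2N_j}\mathbb P(\Omega_n)\ge\frac{|B|}{4b_0^d}N_ju_jp_j\ge\frac{|B|}{4b_0^d}\,\eta_jM_j^{-2}\omega_j(M_j).$$
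By (4.10), infinitely many $\Omega_n$ occur a.s. On $\Omega_n$ we have $|g_{\varphi,a_n}(Z_n)|\ge\kappa_0M_jc_n/4$.

Now condition on all the pairs $(X_i,|Y_i|)$. This determines the events $\Omega_n$ and leaves the signs of the $Y_i$ independent and symmetric. For each $n$, the inequality $|S_n(g_{\varphi,a_n})|\ge|g_{\varphi,a_n}(Z_n)|$ has conditional probability at least $1/2$. By Fatou's lemma,
$$\limsup_{n\to\infty}|S_n(g_{\varphi,a_n})|/c_n\ge\kappa_0M^*/4$$
with probability at least $1/2$. Since $c_n\to\infty$ and $K$ is bounded, this is a tail event, so it has probability one. Take $\kappa_1=\kappa_0/4$. ∎

### 4.4. Proof of Corollary 2.1

In cases (i), (iii) and (iv), for every $M>0$, the $n$-th term of $I(M)$ has the exact order
$$\frac1{n\log n\;\ell_n(\log\ell_n)^{\nu(p-2)/2}},\qquad\frac1{n\log n\;\ell_n^{1+\nu}},\qquad\frac1{n\log n\;\ell_n^{2-\nu}},$$
respectively. These three assertions follow.

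For (ii), note that (B) gives $d\log(a_{n-1}/a_n)\le1/(n-1)$. Suppose $nv_n\ge C\ell_n^{2/\alpha-1}$ for large $n$. Then $\psi(Mc_n)\ge s(M\sqrt C)^\alpha\ell_n$, so $I(M)<\infty$ whenever $s(M\sqrt C)^\alpha>1$.

Conversely, suppose $nv_n\le C\ell_n^{2/\alpha-1}$ along a subsequence. Along it, $\log\log(1/a_n)\sim\ell_n$. By (4.9), $I(M)<\infty$ then forces $s(M\sqrt C)^\alpha\ge1$. ∎

### 4.5. Proof of Corollary 2.2

Let $\Pi_\xi$ be the series $\Pi$ with $|\xi|$ in place of $F(Y)=|Y|$. Since $m$ is bounded on $J$ and $c_n\to\infty$, the terms of $\Pi(D)$ eventually lie between those of $\Pi_\xi(2D)$ and $\Pi_\xi(D/2)$. By independence and the bounds on $f_X$,
$$\Pi_\xi(D)\asymp\mathbb EH_0(|\xi|/D),\qquad H_0(y)=\sum_{n:\,c_n<y}\min\Big\{b_0^d,\frac{y^2}{n\ell_n}\Big\}.$$

Let $n(y)=\max\{n:c_n<y\}$. As $y\to\infty$, we have $\log n(y)\sim\frac2{1-\alpha}\log y$ in case (i), and $\log n(y)\asymp(y^2/\log y)^{(p-2)/2}$ in case (ii). The terms with $n\le y^2$ contribute $O(y^2)$ to $H_0(y)$. The remaining terms have a sum of exact order $y^2\log n(y)/\ell(n(y))$. Thus $H_0(y)\asymp H(y)$ in both cases.

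As $H$ is regularly varying, $\Pi(D)$ is finite for all $D$ if $\mathbb EH(|\xi|)<\infty$, and infinite for all $D$ otherwise. In the latter case, apply Theorem 2.2(c) with $\psi=0$.

In the former case, (F.ψ) holds with $\psi(y)=\frac12\log\log(e+y)$ in (i), and with $\psi(y)=\frac{p-2}2\log(1+y)$ in (ii). For both choices, $\psi(Mc_n)\sim\ell_n/2$ for every $M$, so $\rho=0$ and Theorem 2.2(a) applies. If $m$ and $f_X$ are continuous at $t$, then (C) holds with $\gamma=1$, and Theorem 2.2(b) gives the value of $\mathcal L$. ∎

### 4.6. Proof of Corollary 2.3

Let $\phi=\varphi-m_\varphi(t)$ and $C=\mathbb E[F(Y)|X=t]$. The functions $\phi$ form a pointwise measurable VC type class with envelope $F+C$. This class satisfies (F.ψ) because $\psi$ is subadditive. It satisfies (C) by the continuity assumptions. Suppressing the argument $t$ of the estimators, we have
$$\hat f_{n,h}\,(\hat m_{n,h,\varphi}-\widehat{\mathbb E}\hat m_{n,h,\varphi})=(\hat\phi_{n,h}-\mathbb E\hat\phi_{n,h})-\big(\widehat{\mathbb E}\hat m_{n,h,\varphi}-m_\varphi(t)\big)(\hat f_{n,h}-\mathbb E\hat f_{n,h}).$$

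Apply Theorem 2.1(a) to the class $\{1\}$. It gives $\hat f_{n,h}-\mathbb E\hat f_{n,h}=O(\sqrt{\ell_n/(nh^d)})$ a.s., uniformly in $a_n\le h\le b_n$. Since $M^*=0$ implies $\rho=0$, (4.6) holds, and so $\hat f_{n,h}\to f_X(t)$ uniformly on this range.

By equicontinuity, $\widehat{\mathbb E}\hat m_{n,h,\varphi}\to m_\varphi(t)$ uniformly in $\varphi$ and $h\le b_n$. The last term of the identity is therefore negligible. Theorem 2.1(b), applied to the functions $\phi$, completes the proof. ∎

## References

[1] Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5, 1–39.

[2] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[3] Csáki, E. (1977). The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. verw. Gebiete* **38** 147–167.

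[4] Deheuvels, P. and Mason, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

[5] Dony, J. and Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 308–325.

[6] Einmahl, U. and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

[7] Einmahl, U. and Mason, D. M. (1998). Strong approximations to the local empirical process. *Progr. Probab.* **43** 75–92.

[8] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[9] Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. verw. Gebiete* **56** 47–61.

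[10] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] Stout, W. F. (1974). *Almost Sure Convergence.* Academic Press, New York.

[12] Varron, D. Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

[13] Varron, D. and Van Keilegom, I. Uniform in bandwidth exact rates for a class of kernel estimators. arXiv:1201.5507.

[14] Wichura, M. J. (1973). Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. *Ann. Probab.* **1** 272–296.

[15] Yurinskii, V. V. (1995). *Sums and Gaussian Vectors. Lecture Notes in Mathematics* **1617**. Springer, Berlin.
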